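\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\Hred}{\cH^{\mathrm{red}}}
\newcommand{\Hstr}{\cH^{\mathrm{str}}}
\newcommand{\Hsm}{\cH^{\mathrm{sm}}}
\newcommand{\Acan}{A^{\mathrm{can}}}
\newcommand{\trans}{\top}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Continuous Determinantal Representations]
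{Positive Determinantal Representations of Plane Curves Can Be Chosen
Continuously Exactly up to Degree Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every real zero polynomial in two variables of degree at most $m$, with constant
term $1$, equals $\det(I+x_1A_1+x_2A_2)$ for some real symmetric $m\times m$
matrices. We show that the matrices can be taken to be continuous functions of
the polynomial if and only if $m\le 5$. On reduced curves a continuous choice
exists in every degree, and for $m\neq3$ it is unique up to equivalence.
\end{abstract}

\maketitle

\section{Introduction}

A convex set is the feasible set of a semidefinite programme when it can be
described by a linear matrix inequality (LMI). In the plane these sets are well
understood. Call $p\in\RR[x_1,x_2]$ with $p(0)=1$ a {\em real zero} ($RZ$)
polynomial if its restriction to each real line through the origin has only
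real zeroes. Helton and Vinnikov \cite{HV07} proved that such a polynomial, of
degree at most $m$, has a {\em positive real symmetric determinantal
representation}
\begin{equation}\label{eq:rep}
p(x)=\det(I+x_1A_1+x_2A_2),
\end{equation}
with $A_1,A_2$ real symmetric of size $m$. This settled a conjecture of Lax
\cite{Lax58}, see \cite{LPR05}. The survey \cite{Vin12} describes the
background.

The representation is far from unique. A smooth curve of genus $g$ has $2^g$
inequivalent representations \eqref{eq:rep}, and a $g$-dimensional torus of
them if self-adjoint matrices are admitted \cite{Vin93,PSV}. The construction
of \cite[Section 5]{Vin12} produces a self-adjoint representation from an
interlacing polynomial, for which one may always take a derivative of $p$. This
comes close to being a rule that assigns matrices to polynomials, and it
suggests a question that does not seem to have been raised:
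{\em can $A_1$ and $A_2$ in \eqref{eq:rep} be chosen as continuous functions
of $p$?} In one variable they can, by writing $p=\prod(1+\lambda_jx)$ and
putting the $\lambda_j$ on the diagonal in increasing order.

We prove that in two variables {\em the answer is yes for $m\le5$ and no for
$m\ge 6$}. The negative answer persists for self-adjoint matrices, even if only
their unitary equivalence class is required to be continuous. It also persists
if $p$ is replaced by $p^r$, unless $r$ is exponentially large in $m^2$. The
obstruction comes entirely from multiple components. On reduced curves there is
a continuous real symmetric choice in every degree, and for $m\ne3$ there is
only one. Thus {\em one of the $2^g$ representations is canonical}.

Section \ref{sec:results} contains the precise statements and their relation to
earlier work. We construct the canonical representation in Section
\ref{sec:can}. In Section \ref{sec:unique} we characterize it through its
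adjoint matrix and prove its uniqueness. Section \ref{sec:five} deals with
multiple components in degree at most five, and Section \ref{sec:six} with the
obstruction in higher degrees.

\section{Continuous choices of representations: what is possible and what is not}
\label{sec:results}

\subsection{}
Let $\cH_m$ be the set of real forms $P(X_0,X_1,X_2)$ of degree $m$ with
$P(1,0,0)=1$ such that $P(\,\cdot\,,x)$ has only real zeroes for every
$x\in\RR^2$. These {\em hyperbolic} forms are the degree $m$ homogenizations of
the $RZ$ polynomials of degree at most $m$. We write $\cV_P$ for the complex
projective curve $P=0$. There are three open dense subsets
$$
\Hsm_m\subseteq\Hstr_m\subseteq\Hred_m\subseteq\cH_m .
$$
They consist, respectively, of the forms for which $\cV_P$ is smooth (and
reduced); of the {\em strictly hyperbolic} forms, for which $P(\,\cdot\,,x)$
has simple zeroes for all real $x\ne0$; and of the forms without multiple
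factors. See \cite[Lemma 2.4]{PV} for the first inclusion. By \cite{Nui68},
$\Hstr_m$ is open in the space of all real forms with $P(1,0,0)=1$, and
\begin{equation}\label{eq:nuij}
N_s=\Bigl(1+sX_1\frac{\partial}{\partial X_0}\Bigr)^m
\Bigl(1+sX_2\frac{\partial}{\partial X_0}\Bigr)^m
\quad\text{maps $\cH_m$ into $\Hstr_m$ for $s>0$.}
\end{equation}

For a pair $A=(A_1,A_2)$ of self-adjoint matrices we put
$$
A(x)=x_1A_1+x_2A_2,\qquad U_A=X_0I+A(X_1,X_2),\qquad P_A=\det U_A,
$$
and say that $A$ {\em represents} $P_A$. The map $A\mapsto P_A$ is proper,
because $\tr A_j^2$ is a polynomial in the coefficients of $P_A$. The
{\em class} of $A$ is its orbit under unitary conjugation, or under orthogonal
conjugation if we are dealing with real symmetric pairs. (Two real symmetric
pairs that are similar over $\CC$ are orthogonally equivalent.) Classes form a
metric space under the Euclidean distance between orbits.

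\subsection{}
Our main result is the following.

\begin{thm}\label{thm:main}
For $m\ge1$ the following are equivalent.
\begin{itemize}
\item[a.] There is a continuous map assigning to each $P\in\cH_m$ a real
symmetric pair that represents $P$.
\item[b.] There is a continuous map assigning to each $P\in\cH_m$ the class of
a self-adjoint pair that represents $P$.
\item[c.] $m\le5$.
\end{itemize}
\end{thm}

Clearly (a) implies (b). That (c) implies (a) is proved in Section
\ref{sec:five}, starting from the next theorem.

\begin{thm}\label{thm:can}
For every $m$ there is a continuous map $\Acan$ assigning to each $P\in\Hred_m$
a real symmetric pair that represents $P$. It is real analytic on $\Hstr_m$.

If $m\ne3$, then any continuous map assigning to each $P\in\Hsm_m$ the class of
a real symmetric pair that represents $P$ is given by the class of $\Acan(P)$.
\end{thm}

The closest earlier result is due to Leykin and Plaumann \cite{LP}. They show
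that the symmetric representations form a finite covering of the connected
space $\Hsm_m$, and compute representations by lifting paths.
{\em Theorem \ref{thm:can} says that for $m\ge4$ the covering by the $2^g$
positive classes has exactly one section, and that this section extends across
all reduced curves, however singular.} For $m=3$ the covering has two sheets,
so the remaining sheet is a second section.

When a polynomial fails to have a representation, it is customary to allow
larger matrices and to pass to a power, see \cite[Section 3]{Vin12}. The next
theorem limits what these remedies can do for continuity.

\begin{thm}\label{thm:power}
Let $m\ge6$, $k=\lfloor m/2\rfloor$, and $n,r\ge1$. Suppose that there is a
continuous map assigning to each $P\in\cH_m$ the class of a self-adjoint pair
$A$ of size $n$ with $\det(I+A(x))=P(1,x)^r$. Then
$$
r^2\ \ge\ 2^{(k-1)(k-2)/2}.
$$
\end{thm}

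In particular $r\ge2$, so (b) implies (c) in Theorem \ref{thm:main}.

\section{Spectral factorization and the canonical representation}
\label{sec:can}

In \cite[Section 4]{GKVW} a self-adjoint representation is obtained by
conjugating a companion matrix by a spectral factor of a positive matrix
polynomial; see also \cite{GK80} for the related symmetrization of hyperbolic
equations. We follow that strategy, but factor a different, non-polynomial,
matrix function. It takes values in the complex orthogonal group, and this
makes the outcome real symmetric. For algebraic proofs of the existence of real
symmetric representations see \cite{Han,HK}.

\subsection{}
We parametrize the lines through $[1,0,0]$ so that the real ones correspond to
the unit circle. For $P\in\cH_m$ let
$$
f(w,\zeta)=P\bigl(w,-(1+\zeta),-i(1-\zeta)\bigr)
=w^m+a_1(\zeta)w^{m-1}+\cdots+a_m(\zeta),
$$
and write $f'=\partial f/\partial w$. This substitution acts by
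\begin{equation}\label{eq:monomial}
X_0^a(X_1+iX_2)^b(X_1-iX_2)^{m-a-b}\longmapsto(-2)^{m-a}w^a\zeta^b .
\end{equation}
So $f$ determines $P$, and a form is real exactly when the coefficients of
$w^a\zeta^b$ and $w^a\zeta^{m-a-b}$ are conjugate for all $a,b$. For
$\zeta=e^{2i\theta}$ the zeroes $w_1,\dots,w_m$ of $f(\,\cdot\,,\zeta)$ lie on
the line $e^{i\theta}\RR$. A self-adjoint pair $A$ represents $P$ if and only if
\begin{equation}\label{eq:M}
f=\det(wI-M(\zeta)),\quad\text{where }M(\zeta)=T+\zeta T^*,\quad T=A_1+iA_2 .
\end{equation}
The pair is real symmetric if and only if $T=T^\trans$.

Let $e(w)=(1,w,\dots,w^{m-1})^\trans$, and let $\Lambda(\zeta)$ be the
companion matrix of $f$, so that $\Lambda e(w)=we(w)$ when $f=0$. The
Bezoutiant of $f$ and $1$ is given by
$$
\frac{f(w,\zeta)-f(\tilde w,\zeta)}{w-\tilde w}
=e(w)^\trans J\,\Theta(\zeta)\,e(\tilde w),
$$
where $J$ is the antidiagonal matrix of ones and $\Theta$ is the lower
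triangular Toeplitz matrix with first column $(1,a_1,\dots,a_{m-1})$. The
unipotent square root $\Theta^{1/2}$ is a Toeplitz matrix polynomial, so
$J\Theta^{1/2}=(\Theta^{1/2})^\trans J$. Put
$J^{1/2}=\frac{1+i}2I+\frac{1-i}2J$ and
$$
G=J^{1/2}\Theta^{1/2},\qquad u=Ge,\qquad S=G\Lambda G^{-1}.
$$
Then $G^\trans G=J\Theta$, the determinant of $G$ is a nonzero constant, and
$u$ and $S$ are polynomial in $w$, $\zeta$ and the coefficients of $P$.

Write $u_j=u(w_j,\zeta)$. If the $w_j$ are distinct, then $u_j^\trans u_l=0$
for $j\ne l$ and $u_j^\trans u_j=f'(w_j,\zeta)$. The matrix $O$ with columns
$u_j/\sqrt{f'(w_j,\zeta)}$ is therefore complex orthogonal, and
$S=O\diag(w_j)O^\trans$. In particular $S$ is symmetric.

\subsection{}
We use the matrix spectral factorization theorem \cite{WM57}. Let $\Omega$ be a
continuous positive semidefinite matrix function on the unit circle with
$\log\det\Omega$ integrable. Then there is a unique bounded holomorphic matrix
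function $W$ on the disc, the {\em spectral factor}, such that $WW^*=\Omega$
almost everywhere on the circle, $\det W$ is outer, and $W(0)>0$. If $\Omega$
is positive definite and belongs to the Wiener algebra, then $W$ and $W^{-1}$
belong to the analytic Wiener algebra \cite{GK58}.

In the latter case $W$ depends real analytically on $\Omega$ in the Wiener
norm, by the inverse function theorem. Indeed, the derivative of
$W\mapsto WW^*$ in the direction $WY$ is $W(Y+Y^*)W^*$. An analytic $Y$ with
prescribed $Y+Y^*$ exists and is unique up to a skew-adjoint constant, and that
constant is fixed by requiring $W(0)Y(0)$ to be self-adjoint.

We also need a weak form of the continuity theorem of Barclay \cite{Bar04}. All
integrals over the circle are taken with total mass one.

\begin{lem}\label{lem:barclay}
If $\Omega_n\to\Omega$ uniformly and
$\int\log\det\Omega_n\to\int\log\det\Omega>-\infty$, then the spectral factors
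satisfy $W_n(0)\to W(0)$.
\end{lem}

\begin{proof}
The $W_n$ are uniformly bounded. Let $Y$ be the weak-$*$ limit of a
subsequence. Then $YY^*\le\Omega$ on the circle and $Y(0)\ge0$. Since $\det W$
is outer, the maximum principle applies to $W^{-1}Y$ and gives
$Y(0)^2\le W(0)^2$. Since $2\log\det W_n(0)=\int\log\det\Omega_n$, we also have
$\det Y(0)=\det W(0)$. Hence $Y(0)=W(0)$.
\end{proof}

\begin{proof}[Proof of the existence part of Theorem \ref{thm:can}]
Let first $P\in\Hstr_m$. For $|\zeta|=1$ define
\begin{equation}\label{eq:Omega}
\Omega(\zeta)=OO^*=\sum_{j=1}^m\frac{u_ju_j^*}{|f'(w_j,\zeta)|}.
\end{equation}
This is positive definite and real analytic in $(P,\zeta)$, and
$\Omega^\trans\Omega=I$. Let $W$ be its spectral factor. Then
$(W^\trans)^{-1}$ is the spectral factor of $(\Omega^\trans)^{-1}=\Omega$, so
uniqueness gives $W^\trans W=I$. Hence $M=W^{-1}SW$ is symmetric, holomorphic
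on the disc and continuous on its closure.

At $\zeta=e^{2i\theta}$ the matrix $W^{-1}O$ is unitary and diagonalizes $M$,
with eigenvalues in $e^{i\theta}\RR$. Thus $M=\zeta M^*$ on the circle.
Comparing Fourier coefficients gives $M=T+\zeta T^*$, with
\begin{equation}\label{eq:T}
T=W(0)^{-1}S(0)W(0)=T^\trans .
\end{equation}
By \eqref{eq:M}, $T$ defines a real symmetric pair $\Acan(P)$ that represents
$P$. It is real analytic in $P$.

Now let $P\in\Hred_m$. Up to sign, $\Delta(\zeta)=\prod_jf'(w_j,\zeta)$ is the
discriminant of $f$, so it is a nonzero polynomial. In place of $\Omega$ we use
$$
\widetilde\Omega=|\Delta|\,\Omega
=\sum_j\Bigl(\prod_{l\ne j}|f'(w_l,\zeta)|\Bigr)u_ju_j^* .
$$
This is continuous in $(P,\zeta)$, and $\det\widetilde\Omega=|\Delta|^m$. By
Jensen's formula, $\int\log|\Delta|$ is continuous on nonzero polynomials of
bounded degree. By Lemma \ref{lem:barclay}, the spectral factor $\widetilde W$
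of $\widetilde\Omega$ has $\widetilde W(0)$ continuous on $\Hred_m$.

On $\Hstr_m$, the factor $\widetilde W$ is a scalar function times $W$. So
$\widetilde W(0)^{-1}S(0)\widetilde W(0)$ is a continuous extension of
\eqref{eq:T} to $\Hred_m$. By density it is symmetric and satisfies
\eqref{eq:M}.
\end{proof}

\subsection{}
A construction that involves no choices respects symmetries. The following was
proved by Pasley Simon and Vinzant \cite[Theorem 6.1]{PaV} when $n$ divides
$m$.

\begin{cor}
Let $P\in\cH_m$ be invariant under the rotation of $(X_1,X_2)$ by $2\pi/n$.
Then $P$ is represented by a self-adjoint pair such that $T=A_1+iA_2$ satisfies
$T_{jl}=0$ unless $l-j\equiv1\pmod n$. If $P$ is also even in $X_2$, then $T$
can be taken real.
\end{cor}

\begin{proof}
Strictly hyperbolic forms are dense among the hyperbolic forms with either
symmetry \cite[Theorem 2.2]{PaV}. By properness we may thus assume
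$P\in\Hstr_m$. The spectral factor $W_1$ of
$\Omega_1=\sum_j e(w_j)e(w_j)^*/|f'(w_j,\zeta)|$ equals $G^{-1}W$ times a
constant unitary matrix. Hence $T_1=W_1(0)^{-1}\Lambda(0)W_1(0)$ is unitarily
equivalent to \eqref{eq:T}.

Let $\omega=e^{2\pi i/n}$ and $D=\diag(1,\omega,\dots,\omega^{m-1})$. By
\eqref{eq:monomial}, $f(\omega w,\omega^2\zeta)=\omega^mf(w,\zeta)$. Therefore
$D^{-1}\Lambda(0)D=\omega\Lambda(0)$ and
$\Omega_1(\omega^2\zeta)=D\Omega_1(\zeta)D^*$. By uniqueness $W_1(0)$ commutes
with $D$, so $D^{-1}T_1D=\omega T_1$, which is the required pattern of zeroes.
If $P$ is even in $X_2$, then $f$ has real coefficients and
$\Omega_1(\bar\zeta)=\overline{\Omega_1(\zeta)}$, so $W_1(0)$ and $T_1$ are
real.
\end{proof}

\section{The adjoint matrix on a half of the curve and uniqueness}
\label{sec:unique}

\subsection{}
For $P\in\Hstr_m$ let
$$
\cV_P^+=\{(w,\zeta)\colon f(w,\zeta)=0,\ |\zeta|\le1\}.
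$$
The curve $\cV_P$ is the union of $\cV_P^+$ and its complex conjugate. As $P$
ranges over $\Hsm_m$, these halves form a locally trivial family of compact
surfaces with boundary.

Let $A$ be a real symmetric pair with $P=P_A\in\Hsm_m$, and let
$V=\adj(wI-M(\zeta))$ with $M$ as in \eqref{eq:M}. The partial derivatives of
$P$ are linear combinations of the entries of $\adj U_A$, so $V$ has rank
exactly one on $\cV^+_P$. Being symmetric, it is locally of the form
$vv^\trans$, with $v$ holomorphic and unique up to sign. Note that
$v^\trans v=\tr V=f'$. The two choices of $v$ form a double covering of
$\cV_P^+$, and so define an element
$$
c(A)\in H^1(\cV_P^+,\ZZ/2).
$$
It depends only on the class of $A$. It is locally constant in $A$, since these
double coverings fit together over the whole family.

\begin{prop}\label{prop:char}
The pair $A$ is equivalent to $\Acan(P)$ if and only if $c(A)=0$, i.e., if and
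only if $V=vv^\trans$ with $v$ single valued on $\cV_P^+$.
\end{prop}

\begin{proof}
For the canonical pair put $v=W^{-1}u$. On $\cV_P^+$ we have $Mv=wv$ and
$v^\trans v=f'=\tr V$. Hence $V=vv^\trans$ wherever $f'\neq0$, and then
everywhere.

Conversely, let two pairs $A,\tilde A$ representing $P$ admit single valued
$v,\tilde v$. Put
$$
Y(\zeta)=\sum_{j=1}^m
\frac{\tilde v(w_j,\zeta)\,v(w_j,\zeta)^\trans}{f'(w_j,\zeta)} .
$$
The differential $d\zeta/f'$ is holomorphic on the smooth curve $f=0$. Thus
$Y\,d\zeta$ is the trace of a holomorphic differential, and $Y$ is holomorphic
on the disc and continuous on its closure.

At $\zeta=e^{2i\theta}$ the matrix $e^{-i\theta}M$ is real symmetric with
simple eigenvalues. The vectors $v/\sqrt{f'}$ are eigenvectors whose
coordinates have sum of squares $1$, so they form a real orthonormal basis. The
same holds for $\tilde v$. Hence on the circle $Y$ is real orthogonal and
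$YM=\tilde MY$. A holomorphic function with real boundary values is constant,
so $A$ and $\tilde A$ are equivalent.
\end{proof}

It follows that the canonical class depends neither on the coordinates nor on
the base point inside the convex set.

\begin{cor}
Let $P\in\Hred_m$ and $U=U_{\Acan(P)}$. Let $\gamma\in GL_3(\RR)$ be such that
$U(\gamma(1,0,0))$ is positive definite of determinant $1$. Then $U\circ\gamma$
is congruent over $\RR$ to $U_{\Acan(P\circ\gamma)}$.
\end{cor}

\begin{proof}
By continuity we may assume $P\in\Hsm_m$. The admissible $\gamma$ form two
connected components, containing $I$ and $\diag(1,1,-1)$ respectively. Since
$c$ is locally constant, only $\diag(1,1,-1)$ needs to be checked. It replaces
$V(w,\zeta)$ by $\overline{V(\bar w,\bar\zeta)}$, which preserves the condition
$c=0$.
\end{proof}

\subsection{}
A continuous choice $\sigma$ of real symmetric classes on $\Hsm_m$ yields an
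element $c(\sigma(P))$ that is invariant under the monodromy of the family
$\cV^+_P$. To show that it vanishes, we find the monodromy of a plane curve
singularity inside this family.

We use the following facts about an isolated plane curve singularity
\cite[Chapters 1--3]{AGV88}. The vanishing cycles $\delta$ of a Morsification
generate the first homology of the Milnor fibre. The monodromy group is
generated by the transvections $x\mapsto x\pm\langle x,\delta\rangle\delta$.
It acts transitively on the vanishing cycles up to sign.

\begin{proof}[Proof of the uniqueness part of Theorem \ref{thm:can}]
For $m\le2$ the surface $\cV_P^+$ is a disc, and Proposition \ref{prop:char}
applies at once. Let $m\ge4$, put $k=\lfloor m/2\rfloor$, and consider
$$
f_0=w^{m-2k}\prod_{j=1}^k(w^2-j\zeta).
$$
This corresponds to the strictly hyperbolic form
$X_0^{m-2k}\prod_j\bigl(X_0^2-\frac j4(X_1^2+X_2^2)\bigr)$. The polynomial
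$f_0$ is quasihomogeneous of degree $m$ if $w$ and $\zeta$ have weights $1$ and
$2$. It has an isolated singularity at the origin, with Milnor number
$\mu=(m-1)(m-2)/2$ and $m-k$ branches. The genus of the Milnor fibre is
$(\mu+1-m+k)/2$, which is positive for $m\ge4$.

The intersection form of the Milnor fibre is therefore nonzero modulo $2$. By
generation and transitivity, no vanishing cycle lies in its radical. If a
cohomology class $c$ modulo $2$ is invariant, then
$\langle x,\delta\rangle c(\delta)=0$ for all $x$ and $\delta$. So $c$ vanishes
on every $\delta$, and $c=0$.

It remains to realize the transvections by loops in $\Hsm_m$. Choose
$\alpha,\beta\in\CC$ so that $f_0+\alpha w+\beta\zeta$ has nondegenerate
critical points with distinct critical values. The added terms have weight less
than $m$. Hence the smooth affine curves
$$
h_\gamma:=f_0+\alpha w+\beta\zeta+\gamma=0
$$
are Milnor fibres, and finitely many loops in the $\gamma$-plane generate the
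monodromy group. Also, the discriminant of $h_\gamma$ with respect to $w$ has
degree $\binom m2$ in $\zeta$, with leading coefficient independent of
$\gamma$. Fix $\rho$ so that its zeroes lie in $|\zeta|<\rho$ for all $\gamma$
on these loops. For small $s>0$ put
$$
f_s=f_0+s^{m-1}(\alpha w+\bar\alpha w\zeta^{m-1})
+s^{m-2}(\beta\zeta+\bar\beta\zeta^{m-1})+s^m(\gamma+\bar\gamma\zeta^m).
$$
By \eqref{eq:monomial} and the openness of $\Hstr_m$, this comes from a form
$P_{s,\gamma}\in\Hstr_m$. Moreover, coefficientwise and uniformly on the loops,
\begin{equation}\label{eq:scale}
s^{-m}f_s(sw,s^2\zeta)=h_\gamma(w,\zeta)+O(s^{2m-4}).
\end{equation}

The discriminant of $f_0$ is a nonzero multiple of $\zeta^{\binom m2}$. By
Rouch\'e's theorem, that of $f_s$ has exactly $\binom m2$ zeroes in the closed
unit disc. By \eqref{eq:scale} they all lie in $|\zeta|<\rho s^2$. So
$\cV^+_{P_{s,\gamma}}$ is obtained by attaching a collar to its part over
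$|\zeta|\le\rho s^2$. After rescaling, that part is a small perturbation of
$\{h_\gamma=0,\ |\zeta|\le\rho\}$. Thus $P_{s,\gamma}\in\Hsm_m$, and for fixed
small $s$ the loops $\gamma\mapsto P_{s,\gamma}$ have the required monodromy.

We conclude that $c(\sigma(P))=0$ at one point of $\Hsm_m$. This space is
connected \cite[Theorem 1.4]{LP}, so the same holds at every point, and
Proposition \ref{prop:char} finishes the proof.
\end{proof}

\section{Multiple components in degree at most five}
\label{sec:five}

\subsection{}
We show first that a non-reduced form of degree at most five is represented by
only finitely many real symmetric classes. The next lemma is the real version
of Shapiro's theorem \cite{Sha82} that Kippenhahn's conjecture holds in size at
most five.

\begin{lem}\label{lem:shapiro}
If a real symmetric pair $A$ of size $n\le5$ has no invariant subspace in
$\RR^n$ other than $0$ and $\RR^n$, then $P_A$ is reduced.
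\end{lem}

\begin{proof}
Irreducible factors of $P_A$ are hyperbolic, and in particular real. Adding
scalars to $A_1$ and $A_2$, we can turn any one linear factor into $X_0$.

Suppose that $X_0$ has multiplicity $l\ge2$. The kernel of
$A(x)\colon\cO^n\to\cO(1)^n$ on $\PP^1$ is then a subbundle $\cK$ of rank $l$.
It has no nonzero sections, since $A_1$ and $A_2$ have no common kernel. Hence
$\deg\cK\le-l$. By symmetry, $A(x)$ induces a generically invertible map
$\cO^n/\cK\to(\cO^n/\cK)^*(1)$. Taking degrees gives
$-\deg\cK\le\deg\cK+n-l$, so $n\ge3l\ge6$, a contradiction.

The remaining cases are $P_A=Q^2$ and $P_A=X_0Q^2$, where
$Q=X_0^2-\ell X_0+q$ is irreducible and $\ell,q$ are binary forms. Put
$R(x)=A(x)^2+\ell(x)A(x)+q(x)I$. In the first case $R=0$, so $A_1^2$, $A_2^2$
and $A_1A_2+A_2A_1$ lie in the span of $I,A_1,A_2$. If $y$ is an eigenvector of
$A_1$, then $y$ and $A_2y$ span an invariant subspace, a contradiction.

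In the second case let $y(x)$ be a vector of real forms without common factor
that spans the generic kernel of $A(x)$. The matrix $R$ is symmetric and
nonzero, with image spanned by $y$. So $R=byy^\trans$ for some form $b$, and
$\deg y\le1$. As $y$ is not constant, $b$ is constant and $y=x_1y_1+x_2y_2$,
where $A_1y_1=A_2y_2=0$ and $A_1y_2=-A_2y_1=:y_3$. The identity $R=byy^\trans$
shows that $A_1y_3=A_1^2y_2$ and $A_2y_3=-A_2^2y_1$ lie in the span of
$y_1,y_2,y_3$. This span is invariant, again a contradiction.
\end{proof}

\begin{lem}\label{lem:finite}
A form $P\in\Hred_n$ with $n\le4$ is represented by only finitely many classes
of real symmetric pairs.
\end{lem}

\begin{proof}
For two such pairs, let $\cN(A,B)$ be the sheaf on $\PP^1$ of regular matrix
functions $Y$ with $YA(x)=B(x)Y$. Call $A$ and $B$ {\em locally similar} if
$\cN(A,B)$ has an invertible section near every point. Since the equations are
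linear, this can be tested with formal power series.

We claim that there are finitely many local similarity classes. Off the
discriminant, $A(x)$ can be diagonalized analytically. By Rellich's theorem
\cite[II.6]{Kat66} the same is true at real points. In both cases the diagonal
entries are determined by $P$. At each of the finitely many other points, the
formal similarity class is determined by the completed stalks of the cokernel
of $U_A$ at the points of $\cV_P$ above it. These stalks are torsion free
modules of rank one.

A non-real point of $\cV_P$ has multiplicity at most two. Otherwise, by
B\'ezout's theorem, the line joining it to its conjugate would be a component
both of $\cV_P$ and of the residual curve. A double point of a reduced plane
curve is a simple singularity, so it has finitely many torsion free modules of
rank one \cite{GKn85}. The claim follows.

Now fix $A$. Generically $A(x)$ has simple eigenvalues. So $\cN(A,A)$ is a
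finite sheaf of reduced commutative algebras consisting of symmetric matrices,
and it is the structure sheaf of a reduced projective curve $Z$. If $B$ is
locally similar to $A$, then $\cN(A,B)$ is a line bundle on $Z$. The pairing
$(Y,Y')\mapsto Y^\trans Y'$ trivializes its square. The Picard group of $Z$ has
only finitely many elements of order two.

Finally, let $\psi\colon\cN(A,B)\to\cN(A,B')$ be an isomorphism. The invertible
matrix $\psi(Y)Y^{-1}$ does not depend on the local generator $Y$. It is thus
regular on all of $\PP^1$, hence constant, and it conjugates $B$ to $B'$.
\end{proof}

\subsection{}
Let $\Gamma$ be the closure of the set of real symmetric pairs $A$ with
$P_A\in\Hsm_m$ and $c(A)=0$. Since $c$ is locally constant, this set is a union
of connected components of a semialgebraic set. So $\Gamma$ is semialgebraic.
The map $\Gamma\to\cH_m$ is proper with dense image, hence onto. By Proposition
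\ref{prop:char} and the continuity of $\Acan$, its fibre $\Gamma_P$ over a
reduced form $P$ is the orbit of $\Acan(P)$.

\begin{lem}\label{lem:orbit}
If $m\le5$, then every fibre $\Gamma_P$ is a single orbit, and this orbit
depends continuously on $P\in\cH_m$.
\end{lem}

\begin{proof}
Let $P$ be non-reduced. By Lemma \ref{lem:shapiro}, a pair representing $P$ is
a direct sum of pairs of size at most four with reduced determinants. By Lemma
\ref{lem:finite}, $\Gamma_P$ consists of finitely many orbits. Surround them by
disjoint invariant open sets. By properness, the union of these sets contains
$\Gamma_{P'}$ for all $P'$ in an open neighbourhood $\cU$ of $P$ in $\cH_m$.
Since $\cH_m$ is semialgebraic, we may take $\cU$ path connected.

Then $\cU\cap\Hstr_m$ is path connected too. Indeed, for small $s$ the operator
\eqref{eq:nuij} moves a given path in $\cU$ into $\cU\cap\Hstr_m$, and strictly
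hyperbolic endpoints stay in this set while they move. Hence $\Acan$ maps
$\cU\cap\Hstr_m$ into just one of our open sets. Every orbit in $\Gamma_P$ is a
limit of canonical orbits of smooth forms, so there is only one. Continuity
follows from properness.
\end{proof}

To pass from classes to matrices, we follow the paths $s\mapsto N_sP$ down to
$s=0$, moving always perpendicularly to the orbits.

\begin{proof}[Proof that {\rm(c)} implies {\rm(a)} in Theorem \ref{thm:main}]
For $P\in\cH_m$ and $0<s\le1$ let $A(P,s)=\Acan(N_sP)$. The first matrix of
this pair has simple eigenvalues, so the map
$\xi\mapsto[\xi,A]=([\xi,A_1],[\xi,A_2])$ is injective on real skew-symmetric
matrices. There is therefore a unique such $\xi(P,s)$ minimizing
$\|\partial_sA+[\xi,A]\|$, and it is continuous in $(P,s)$. Solve
$\partial_sO=O\xi$ with $O(P,1)=I$, and put $B=OAO^\trans$. Then $B$ is
continuous on $\cH_m\times(0,1]$, we have $B(P,s)\in\Gamma_{N_sP}$, and
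$\partial_sB$ is perpendicular to this orbit.

It suffices to show that $B(P,s)$ converges as $s\to0$, uniformly for $P$ in
any compact set $K\subset\cH_m$. The limit is then continuous in $P$ and
represents $P$.

By semialgebraic choice there are semialgebraic maps, not necessarily
continuous, $P\mapsto Y(P)\in\Gamma_P$ and
$(P,s)\mapsto Y(P,s)\in\Gamma_{N_sP}$, such that $Y(P,s)$ is a point of its
orbit nearest to $Y(P)$. By Lemma \ref{lem:orbit} and uniform continuity,
$$
\epsilon(\delta):=\sup\{\|Y(P,s)-Y(P)\|\colon P\in K,\ 0<s\le\delta\}
\longrightarrow0\quad\text{as }\delta\to0 .
$$
By cell decomposition there is an integer $\nu$, independent of $P$, such that
removing at most $\nu$ points cuts $(0,1)$ into intervals on which each entry
of $Y(P,\cdot)$ is $C^1$ and monotone. (See \cite{vdD98} for these two facts.)

On such an interval $\|\partial_sB\|\le\|\partial_sY\|$. Indeed, by
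perpendicularity the distance between the orbits at $s$ and $s'$ equals
$\|\partial_sB\|\,|s'-s|+o(|s'-s|)$, and this distance is at most
$\|Y(P,s')-Y(P,s)\|$. Summing over the intervals and the $2m^2$ entries gives
$$
\int_0^\delta\|\partial_sB(P,s)\|\,ds\le4m^2(\nu+1)\,\epsilon(\delta),
\qquad P\in K,
$$
which proves the uniform convergence.
\end{proof}

\section{Squares of $RZ$ polynomials and nonnegative forms on plane curves}
\label{sec:six}

We now prove Theorem \ref{thm:power} by examining the pair that a continuous
choice assigns to $C^2$, where $C$ is smooth of degree $k$. Exchanging the two
factors along a small loop forces this pair to consist of two equal blocks.
Deforming $C^2$ to $C^2-\epsilon^2F$ forces it to carry a self-adjoint square
root of every form $F$ that is nonnegative on the real points of $\cV_C$. For
small blocks the two requirements are incompatible.

\subsection{}
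The first lemma uses the classical argument for the theorem of Motzkin and
Taussky, compare \cite[II.2.5]{Kat66}.

\begin{lem}\label{lem:split}
Let a self-adjoint pair $A$ represent $P_1P_2$, where $P_1$ and $P_2$ are
coprime hyperbolic forms whose curves meet only at real points. Then $A$ is, in
a unique way, an orthogonal direct sum of pairs representing $P_1$ and $P_2$.
The classes of the summands depend continuously on $P_1$, $P_2$ and the class
of $A$.
\end{lem}

\begin{proof}
Let $\Pi(x)$ be the spectral projection of $-A(x)$ corresponding to the zeroes
of $P_1(\,\cdot\,,x)$. It is a rational function on $\PP^1$. Its poles lie
among the zeroes of the resultant of $P_1$ and $P_2$, which are real. At the
other real points $\Pi$ is an orthogonal projection, so it is bounded there.
Hence $\Pi$ has no poles and is constant. This gives existence and uniqueness.
Continuity follows from uniqueness and properness.
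\end{proof}

In the next two lemmas we fix $C\in\Hsm_k$ and $r\ge1$. We assume given a
continuous map $\tau$ that assigns to each $R$ in a neighbourhood of $C^2$ in
$\cH_{2k}$ the class of a self-adjoint pair representing $R^r$. Let $B$ be a
pair in the class $\tau(C^2)$.

\begin{lem}\label{lem:double}
The pair $B$ is equivalent to $B'\oplus B'$, where $B'$ represents $C^r$.
\end{lem}

\begin{proof}
The form $Q_\theta=\operatorname{Re}\bigl(e^{i\theta}(X_1+iX_2)^k\bigr)$ is a
product of real linear forms in $X_1,X_2$, and $Q_{\theta+\pi}=-Q_\theta$. For
small $\epsilon>0$ and all $\theta$, the forms $C\pm\epsilon Q_\theta$ are
hyperbolic. Their common zeroes lie on $\cV_C$ and on real lines through
$[1,0,0]$, so they are real and finite in number. By Lemma \ref{lem:split},
$$
\tau(C^2-\epsilon^2Q_\theta^2)=B_{\epsilon,\theta}\oplus B_{\epsilon,\theta+\pi},
$$
where the class $B_{\epsilon,\theta}$ represents $(C+\epsilon Q_\theta)^r$ and
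is continuous in $\theta$.

The direct summands of $B$ fall into finitely many classes. By properness and
the continuity of $\tau$, the distance from $B_{\epsilon,\theta}$ to this finite
set tends to zero with $\epsilon$, uniformly in $\theta$. Since the circle is
connected, for small $\epsilon$ the nearest element does not depend on
$\theta$. Along a sequence $\epsilon\to0$ it is a fixed class $B'$. Passing to
the limit proves the lemma.
\end{proof}

For a form $F$, we write $F(-B(x),x)$ for the result of substituting $-B(x)$
for $X_0$. The matrix $\Phi$ below is a self-adjoint analogue of the Higgs
fields that arise from curves collapsing onto a multiple curve \cite{DEL97}.

\begin{lem}\label{lem:root}
Let $F$ be a real form of degree $2k$ that is nonnegative on $\cV_C(\RR)$. Then
there is a matrix $\Phi(x)$ of binary forms of degree $k$, self-adjoint for
real $x$, that commutes with $B(x)$ and satisfies $\Phi(x)^2=F(-B(x),x)$.
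\end{lem}

\begin{proof}
Assume first that $F>0$ on $\cV_C(\RR)$. For $|x|=1$ let
$\lambda_1<\dots<\lambda_k$ be the zeroes of $C(\,\cdot\,,x)$. The form
$R_\epsilon=C^2-\epsilon^2F$ is negative at each $(\lambda_j,x)$. For small
$\epsilon>0$, uniformly in $x$, it is positive when $X_0$ equals $\lambda_1-1$,
$\lambda_k+1$ or $(\lambda_j+\lambda_{j+1})/2$. So
$R_\epsilon/R_\epsilon(1,0,0)$ belongs to $\cH_{2k}$.

Choose pairs $B_\epsilon\to B$ in the classes that $\tau$ assigns to these
forms. For real $x$ the matrix $B_\epsilon(x)$ is diagonalizable, so
$R_\epsilon(-B_\epsilon(x),x)=0$. Therefore
$$
\Phi_\epsilon(x)=\epsilon^{-1}C(-B_\epsilon(x),x)
\quad\text{satisfies}\quad\Phi_\epsilon(x)^2=F(-B_\epsilon(x),x).
$$
It commutes with $B_\epsilon(x)$. For real $x$ it is self-adjoint, so
$\|\Phi_\epsilon(x)\|^2=\|F(-B_\epsilon(x),x)\|$ stays bounded on $|x|=1$. Take
for $\Phi$ a limit point as $\epsilon\to0$.

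In general, apply this to $F+\delta(X_1^2+X_2^2)^k$ and let $\delta\to0$, using
the same bound.
\end{proof}

\subsection{}
Call a real form $F$ of degree $2k$ a {\em contact form} for $C$ if it is
nonnegative on $\cV_C(\RR)$ and its divisor on $\cV_C$ is $2D$, where $D$
consists of $k^2$ distinct real points. The line bundle
$\eta_F=\cO_{\cV_C}(-k)(D)$ then has trivial square.

\begin{prop}\label{prop:count}
If $\tau$ exists, then the line bundles $\eta_F$ of the contact forms for $C$
fall into at most $r^2$ isomorphism classes.
\end{prop}

\begin{proof}
Let $\cE$ be the cokernel of $U_B\colon\cO(-1)^{2kr}\to\cO^{2kr}$ on $\PP^2$.
The corresponding graded module is $\CC[X_1,X_2]^{2kr}$, with $X_0$ acting as
$-B(X_1,X_2)$. By diagonalizability $C(-B(x),x)=0$. Thus $\cE$ is a torsion
free sheaf on the smooth curve $\cV_C$, i.e., a vector bundle, and its rank is
$2r$. By Lemma \ref{lem:double}, $\cE\cong\cE'\oplus\cE'$ with $\cE'$ of rank
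$r$.

For a contact form $F$, Lemma \ref{lem:root} gives a map
$\phi\colon\cE\to\cE(k)$ with $\phi^2=F$. At a real point $[X]$ the fibre of
$\cE$ is identified with $\ker U_B(X)$, and $\phi$ acts on it as a self-adjoint
operator. So $\phi$ vanishes at each point of $D$. If $z$ is a local parameter
at such a point, then $(\phi/z)^2=F/z^2$ is a unit. Hence $\phi$ defines an
isomorphism $\cE\otimes\eta_F\to\cE$.

Viewed as a map $\eta_F\to\End\cE$ into the endomorphism bundle, $\phi$ has the
left inverse $a\mapsto\frac1{2r}\tr(\phi^{-1}a)$. So $\eta_F$ is a direct
summand of $\End\cE\cong(\End\cE')^{\oplus4}$. By the Krull--Schmidt theorem
for vector bundles \cite{Ati56}, it is one of the indecomposable summands of
$\End\cE'$, a bundle of rank $r^2$.
\end{proof}

Baldi, Blekherman and Sinn \cite[Theorem B]{BBS} show that on a smooth real
curve of genus $g$ with real points, nonnegative forms of sufficiently large
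degree with only real zeroes give rise to $2^g$ two-torsion points of the
Jacobian. We need this in the particular degree $2k$, but are free to choose
the curve.

\begin{lem}\label{lem:contact}
Let $C_0=L_1\cdots L_k\in\cH_k$ define $k$ distinct lines, no three of them
concurrent. Every $C\in\Hsm_k$ close enough to $C_0$ has $2^{(k-1)(k-2)/2}$
contact forms whose line bundles are pairwise non-isomorphic.
\end{lem}

\begin{proof}
For $i<j$ choose a nonzero real vector $\xi_{ij}$ with
$L_i(\xi_{ij})=L_j(\xi_{ij})=0$. Consider the $2^{(k-1)(k-2)/2}$ systems of
signs $\kappa=(\kappa_{ij})_{i<j}$ with $\kappa_{1j}=1$ for all $j$. For each
$\kappa$ choose real forms $s_i^\kappa$ of degree $k$ on the planes $L_i=0$
such that
$$
s_i^\kappa(\xi_{ij})=1,\qquad s_j^\kappa(\xi_{ij})=\kappa_{ij}\qquad(i<j).
$$
We may assume that each $s_i^\kappa$ has $k$ distinct real zeroes. To achieve
this, add a large multiple of a form with $k$ distinct real zeroes that include
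the $k-1$ nodes on that line. The squares $(s_i^\kappa)^2$ agree at the nodes,
so they are the restrictions of a real ternary form $F_0^\kappa$ of degree
$2k$. This form is nonnegative on $\cV_{C_0}(\RR)$. Its zeroes on $\cV_{C_0}$
are double zeroes at $k^2$ smooth real points $y_1,\dots,y_{k^2}$.

Fix an affine chart at each $y_l$. For $(C,F)$ near $(C_0,F_0^\kappa)$, the
restriction of $F$ to $\cV_C(\RR)$ has a unique critical point near $y_l$, a
nondegenerate minimum. The critical value is smooth in $(C,F)$, and its
derivative in $F$ at $(C_0,F_0^\kappa)$ is evaluation at $y_l$. These
evaluations are linearly independent. Indeed, if $y_l$ lies on $L_i=0$, then
$\prod_{j\ne i}L_j$ times $k+1$ suitable linear forms vanishes at all of our
points except $y_l$.

The implicit function theorem now gives forms $F_C^\kappa$, tending to
$F_0^\kappa$ as $C\to C_0$, for which all $k^2$ critical values are zero. For
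$C$ close to $C_0$ they are nonnegative on $\cV_C(\RR)$, and by B\'ezout's
theorem they have no further zeroes on $\cV_C$. So they are contact forms.

Suppose that $F^\kappa_C$ and $F^{\kappa'}_C$, with divisors $2D$ and $2D'$,
have isomorphic line bundles for a sequence of smooth $C$ tending to $C_0$.
Then $D+D'$ is linearly equivalent to $2D$. It is therefore cut out by a
complex form $H_C$ of degree $2k$, which we scale so that
$H_C^2=F^\kappa_CF^{\kappa'}_C$ modulo $C$. Reduce $H_C$ modulo $C$ to have
degree less than $k$ in $X_0$. Lagrange interpolation in $X_0$, over a ball of
points $x$ at which $C_0(\,\cdot\,,x)$ has simple zeroes, shows that the $H_C$
are bounded.

A limit point $H$ satisfies $H^2=F_0^\kappa F_0^{\kappa'}$ on $\cV_{C_0}$. Hence
$H=t_is_i^\kappa s_i^{\kappa'}$ on $L_i=0$, with $t_i=\pm1$. Evaluating at
$\xi_{ij}$ gives $t_i=t_j\kappa_{ij}\kappa'_{ij}$. The case $i=1$ shows that
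all $t_j$ are equal, and then $\kappa=\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Take $C_0$ as in Lemma \ref{lem:contact}, with $L_i=X_0+a_iX_1+b_iX_2$ and all
$a_i>0$. For $R$ in an open neighbourhood $\cU$ of $C_0^2$ in $\cH_{2k}$, the
zeroes of $R(\,\cdot\,,1,0)$ are negative. So $(0,1,0)$ lies in the open
hyperbolicity cone of $R$. By G\aa rding's theorem \cite{Ga59}, every real line
through $[0,1,0]$ meets $\cV_R$ only at real points. This applies to the line
$X_0=0$.

The given map assigns to $X_0^{m-2k}R$ a class representing $X_0^{n-2kr}R^r$.
Lemma \ref{lem:split} splits off a class $\tau(R)$ that represents $R^r$ and is
continuous on $\cU$. Now choose $C\in\Hsm_k$ so close to $C_0$ that
$C^2\in\cU$ and Lemma \ref{lem:contact} applies. Proposition \ref{prop:count}
gives $r^2\ge2^{(k-1)(k-2)/2}$.
\end{proof}

This also completes the proof of Theorem \ref{thm:main}.

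\subsection{}
From degree eight on, the obstruction appears already in one-parameter
families. In the setting of Lax's problem, there is a hyperbolic operator in
two space variables, with smooth time dependent coefficients, whose symbol is
not the determinant of the symbol of any symmetric system
$\partial_t+A_1(t)\partial_1+A_2(t)\partial_2$ with continuous coefficients.

\begin{cor}
For $m\ge8$ there is a $C^\infty$ path $t\mapsto P_t$ in $\cH_m$ that is not
represented by any path of self-adjoint pairs continuous at $t=0$.
\end{cor}

\begin{proof}
Take $C$ as in the last proof. Let $F_1,F_2,\dots$ list the forms
$F_C^\kappa+j^{-1}(X_1^2+X_2^2)^k$, for all $\kappa$ and $j\ge1$, each of them
infinitely often. Let $\beta_l\ge0$ be nonzero smooth bump functions whose
supports are disjoint and converge to $t=0$. If they are scaled down fast
enough, then $X_0^{m-2k}\bigl(C^2-\sum_l\beta_l(t)F_l\bigr)$, normalized at
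$(1,0,0)$, is a $C^\infty$ path in $\cH_m$.

Suppose that it is represented by pairs continuous at $t=0$, and split off the
factor $X_0^{m-2k}$ by Lemma \ref{lem:split}. This provides the convergent
sequences $B_\epsilon\to B$ used in the proof of Lemma \ref{lem:root}, with
$r=1$. As in Proposition \ref{prop:count}, the line bundle of each $F_C^\kappa$
is then a direct summand of $\End\cE$, which has rank four. But for $k\ge4$ at
least eight of these line bundles are pairwise non-isomorphic.
\end{proof}

We do not know whether, for a fixed $m\ge6$, some sufficiently large power
$p^r$ can be represented continuously. It would also be interesting to decide
whether the convex sets themselves have monic LMI representations of a fixed
size that depend continuously on $p$, when arbitrary extra factors are allowed
in the determinant.

\end{document}
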